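# Prox-Regularity of Corridor Motion Models via Force Arches and Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the nonconvex set of admissible configurations of $n$ rigid disks in an infinite straight corridor of width $W$, which is the constraint set in sweeping models of crowd motion. We ask how its prox-regularity constant $\eta$ depends on the width. The answer involves the least amount $\delta>0$ by which a sum of diameters of distinct disks exceeds $W$. If the radii lie between $L$ and $2L$, and $W$ is at least four times the largest diameter but less than the sum of all diameters, then $\eta$ equals $L\sqrt{\delta/(Wn)}$ up to absolute constant factors. A lower estimate of this form holds for arbitrary radii in any corridor wider than the largest disk. For identical disks we determine the order of $\eta$ for all such widths, and its leading constant for large crowds in wide corridors with small $\delta$. For unequal disks, $\eta$ can be exponentially small in $n$ over a whole range of widths and is NP-hard to approximate. Under the above restrictions on the radii and the width, we also find the worst-case orders of the contact forces, the sensitivity exponent, and the equilibrium-preserving time step of the sweeping dynamics.

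*Keywords:* sweeping processes, prox-regular sets, reach, constraint qualifications, motion models, contact forces, subset sums

## 1 Introduction and Problem Formulation

Moreau's *sweeping process* [12] describes a point carried along by a moving set. Its controlled version studied by Cao and Mordukhovich [4], and with free time by Cao, Mordukhovich, D. Nguyen, T. Nguyen and Thieu [5], is
$$
-\dot x(t)\in N_{C+u(t)}\big(x(t)\big)+f\big(x(t),a(t)\big)\ \text{ a.e. } t\in[0,T],\qquad x(0)\in C+u(0). \tag{1.1}
$$
Here $u(\cdot)$ and $a(\cdot)$ are controls, and $C$ is a nonconvex set defined by finitely many inequalities. The theory of (1.1) rests on the *uniform prox-regularity* of $C$. The corresponding constant bounds both the rate at which trajectories separate and the distance from which one can project uniquely onto $C$. In [5, Proposition 2.2], it is obtained from an inverse triangle inequality for the constraint gradients, assumption (H2.3) of that paper.

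The application in [5, Section 8] deals with two agents in a corridor, represented by disks of radii $L_1$ and $L_2$. Their centers stay on a line, so the width of the corridor never enters the model. We ask what happens to prox-regularity when the corridor has walls and contains any number of agents.

Without walls, the configuration set has been studied repeatedly. Uniform exterior sphere conditions were established by Saisho and Tanaka [14], and for variable radii by Fradon [8]. Prox-regularity estimates for crowd motion were derived from inverse triangle inequalities by Maury and Venel [11] and Venel [15]. In [10] the constant is given the order $n^{-3/2}$, and walls are set aside as a routine addition; see Remark 4.2 below.

Walls do appear in topological studies. Baryshnikov, Bubenik and Kahle [3] relate changes of topology to mechanically balanced configurations, and Alpert, Kahle and MacPherson [2] treat identical disks in a strip. We know of no earlier estimate of the prox-regularity constant in terms of the width.

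Consider $n$ disks with radii $L_i>0$ and centers $x_i=(p_i,y_i)$. Put $L_-:=\min_iL_i$ and $L_+:=\max_iL_i$, and assume throughout that $n\ge2$ and $W>2L_+$. The set of *admissible configurations* is
$$
C=C(W):=\big\{x\in\mathbb R^{2n}\ \big|\ \|x_i-x_j\|\ge L_i+L_j\ \ (i\ne j),\quad L_i\le y_i\le W-L_i\big\}. \tag{1.2}
$$
Let $\eta=\eta(W)$ be its largest prox-regularity constant. Define the set of *subset sums* and the *excess* by
$$
\Sigma:=\Big\{\sum_{i\in S}2L_i\ \Big|\ S\subset\{1,\dots,n\}\Big\},\qquad
\delta=\delta(W):=\min\{\sigma-W\mid\sigma\in\Sigma,\ \sigma>W\}, \tag{1.3}
$$
where $\min\emptyset:=\infty$. The main result says that if $L_+\le2L_-$ and $8L_+\le W<\sum_i2L_i$, then
$$
\frac{L_-}{5}\sqrt{\frac{\delta}{Wn}}\ \le\ \eta(W)\ \le\ 31L_+\sqrt{\frac{\delta}{Wn}}. \tag{1.4}
$$
Thus, in this range, $\eta$ tends to zero as $W$ increases to a subset sum. At the subset sum itself it jumps back to a positive value, although the inverse triangle inequality fails there.

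The mechanism is that of a toggle press. A chain of disks slightly too long to stand across the corridor turns a small push along the corridor into a large force against the walls. The main task is to show that no network of contacts, however branched, amplifies forces by a larger order than one such chain.

Section 2 collects the preliminaries and assumptions. Section 3 proves the contact force estimate on which the paper is based, and Section 4 deduces the lower bound for arbitrary radii. Section 5 constructs configurations giving the upper bound in (1.4).

Section 6 treats identical agents, for whom corridors narrower than two diameters obey a different law. Section 7 derives consequences for agents of different sizes. Section 8 returns to the dynamics (1.1) and its finite-difference approximation, and Section 9 lists some open questions.

## 2 Preliminaries and Standing Assumptions

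All norms are Euclidean. For a closed set $\Omega$, we denote by $\Pi(\cdot;\Omega)$ the metric projector and by $N_\Omega(x)$ the proximal normal cone. The set is *$\eta$-prox-regular* if
$$
\langle v,z-x\rangle\le\frac{\|v\|}{2\eta}\|z-x\|^2\quad\text{for all }x,z\in\Omega,\ v\in N_\Omega(x). \tag{2.1}
$$
The supremum of such $\eta$ is Federer's *reach*, the largest number such that every point at a smaller distance from $\Omega$ has a unique projection [7, 13].

The first assumption below is always in force. The other two are used only where stated.

**(H1)** $n\ge2$ and $W>2L_+$.

**(H2)** $L_+\le2L_-$ and $8L_+\le W<\sum_i2L_i$.

**(H2′)** All radii equal $L$, and $4L\le W<2nL$.

If $\delta<\infty$ and $S$ attains the minimum in (1.3), then removing any disk from $S$ leaves a sum not exceeding $W$. Hence
$$
\delta\le2L_i<W\quad\text{for all }i\in S. \tag{2.2}
$$

Fix $x\in C$. A *link* is a pair $e=\{i,j\}$ of touching disks. Its length and its horizontal and vertical extents are
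$$
d_e:=L_i+L_j,\qquad p_e:=|p_i-p_j|,\qquad y_e:=|y_i-y_j|.
$$
A *stress* at $x$ consists of numbers $\lambda_e\ge0$ on the links and wall reactions $\omega_i$. We require $\omega_i\ge0$ if disk $i$ touches the lower wall, $\omega_i\le0$ if it touches the upper wall, and $\omega_i=0$ otherwise. The *resultant* $F=(F_1,\dots,F_n)$ of the stress and the *load* on disk $k$ are
$$
F_i:=\sum_{e=\{i,j\}}\frac{\lambda_e}{d_e}(x_i-x_j)+(0,\omega_i),\qquad D_k:=\sum_{e\ni k}\lambda_e.
$$
We write $F_i=(F_i^p,F_i^y)$, similarly for other vectors, and put
$$
B:=\sum_i\|F_i\|\le\sqrt n\,\|F\|.
$$

Resultants are exactly the nonnegative combinations of the active constraint gradients in (1.2). The *positive linear independence condition* (PLICQ) at $x$ therefore means that only the zero stress has zero resultant. For every $V\in\mathbb R^{2n}$ we have the virtual work identity
$$
\langle F,V\rangle=\sum_{e=\{i,j\}}\frac{\lambda_e}{d_e}\langle x_i-x_j,V_i-V_j\rangle+\sum_i\omega_iV_i^y. \tag{2.3}
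$$

The next proposition is standard in nature. It relates $\eta$ to the quadratic form
$$
Q(h):=\sum_{e=\{i,j\}}\frac{\lambda_e}{d_e}\|h_i-h_j\|^2.
$$

**Proposition 2.1.** *The following assertions hold.*

**(i)** *For every stress at $x\in C$ and every $z\in C$,*
$$
-\langle F,z-x\rangle\le\tfrac12Q(z-x)\le\frac{\max_kD_k}{2L_-}\|z-x\|^2. \tag{2.4}
$$
*In particular, $-F\in N_C(x)$. The first inequality is an equality if every constraint active at $x$ is active at $z$.*

**(ii)** *If PLICQ holds at $x$, then every element of $N_C(x)$ equals $-F$ for some stress.*

**(iii)** *Let the active gradients at $x$ be linearly independent, and let $h$ be orthogonal to all of them. Then $\eta\le\|F\|\,\|h\|^2/Q(h)$ for every stress with $Q(h)>0$.*

**Proof.** Put $h=z-x$. The admissibility of $z$ gives $\omega_ih_i^y\ge0$ and, for every link,
$$
2\langle x_i-x_j,h_i-h_j\rangle+\|h_i-h_j\|^2\ge0.
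$$
Equality holds for the constraints that are active at $z$. Now (2.3) yields the first inequality in (2.4) and its equality case. The second inequality follows from $d_e\ge2L_-$ and $\|h_i-h_j\|^2\le2\|h_i\|^2+2\|h_j\|^2$.

Assertion (ii) is the Karush–Kuhn–Tucker theorem applied to the projection problem.

In (iii), the implicit function theorem provides a curve $z(t)=x+th+o(t)$ in $C$ along which the active constraints remain active. By (i) and (2.1),
$$
Q(z(t)-x)\le\|F\|\,\|z(t)-x\|^2/\eta.
$$
Divide by $t^2$ and let $t\to0$. $\square$

## 3 Estimates of Contact Forces

In this section we fix a stress at $x\in C$ and bound the loads in terms of $B$. Two classical tools are combined. One is testing equilibrium against expanding motions, familiar from rigidity theory. The other is the decomposition of a network flow into paths.

Direct each link with $y_e>0$ upward and assign to it the flux $\mu_e:=\lambda_ey_e/d_e$. The resulting directed graph is acyclic, and the net outflow at disk $i$ is $\omega_i-F_i^y$. By the flow decomposition theorem [1, Section 3.5], there are weights $m_\pi\ge0$ on the directed paths $\pi$ such that
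$$
\mu_e=\sum_{\pi\ni e}m_\pi.
$$
Moreover, the paths starting at $i$ have total weight $(\omega_i-F_i^y)_+$, and those ending at $i$ have total weight $(F_i^y-\omega_i)_+$.

Call a path an *arch* if its first disk touches the lower wall and its last disk touches the upper wall. We have $\omega_i\le0$ off the lower wall and $\omega_i\ge0$ off the upper wall. Therefore
$$
\sum_{\pi\text{ not an arch}}m_\pi\le\sum_i(-F_i^y)_++\sum_i(F_i^y)_+\le B. \tag{3.1}
$$

Vertical balance gives no information about arches. We control them by horizontal balance, through the *energy*
$$
E(\pi):=\sum_{e\in\pi}\frac{p_e^2}{y_e}.
$$

**Proposition 3.1.** *For every disk $k$, every link $e'$, and every $\varepsilon>0$,*
$$
\sum_{e\ni k}\frac{\lambda_ep_e}{d_e}\le B,\qquad\frac{\lambda_{e'}p_{e'}}{d_{e'}}\le\frac B2, \tag{3.2}
$$
$$
\sum_{\pi\ni k,\ E(\pi)\ge\varepsilon}m_\pi\le B\sqrt{\frac W\varepsilon}. \tag{3.3}
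$$

**Proof.** Let $\phi:\mathbb R\to\mathbb R$ be bounded and nondecreasing, and put $\phi_e:=|\phi(p_i)-\phi(p_j)|$ for $e=\{i,j\}$. Taking $V_i=(\phi(p_i),0)$ in (2.3) gives
$$
\sum_e\frac{\lambda_e}{d_e}\,p_e\phi_e\le B\sup|\phi|. \tag{3.4}
$$
Both inequalities in (3.2) follow with $\phi=\operatorname{sgn}(\cdot-c)$. For the first, take $c=p_k$. For the second, which is trivial if $p_{e'}=0$, take $c$ to be the abscissa of the midpoint of $e'$.

To prove (3.3), let $R:=\sqrt{\varepsilon W}$ and $\phi(p):=\max\{-R,\min\{R,p-p_k\}\}$. Since $\phi_e\le p_e$, and $\lambda_e/d_e=\mu_e/y_e$ on directed links, (3.4) implies
$$
\sum_\pi m_\pi\sum_{e\in\pi}\frac{\phi_e^2}{y_e}\le RB. \tag{3.5}
$$
Consider a path through $k$ with $E(\pi)\ge\varepsilon$. If all its disks satisfy $|p_i-p_k|\le R$, then the inner sum in (3.5) equals $E(\pi)$. Otherwise $\sum_{e\in\pi}\phi_e\ge R$. As $\sum_{e\in\pi}y_e\le W$, the Cauchy–Schwarz inequality then bounds the inner sum from below by $R^2/W=\varepsilon$.

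In both cases the inner sum is at least $\varepsilon$. The total weight of these paths is thus at most $RB/\varepsilon$, which is (3.3). $\square$

The subset sums enter through a lower bound on the energy of an arch.

**Theorem 3.2.** *Let $W\notin\Sigma$. Then every stress at every $x\in C$ satisfies*
$$
\max_kD_k\le\Big(3+\sqrt{2W/\delta}\Big)B. \tag{3.6}
$$
*If all radii equal $L$, then also*
$$
\max_kD_k\le\Big(3+\sqrt{8W/L}+\sqrt{W/(2\delta)}\Big)B. \tag{3.7}
$$

**Proof.** We proceed in three steps.

**Step 1:** *Every arch has energy at least $2\delta$.* Let an arch run from disk $i$ to disk $j$. Its disks are distinct, so the sum $\sigma$ of their diameters belongs to $\Sigma$. We have
$$
\sum_{e\in\pi}d_e=\sigma-L_i-L_j,\qquad\sum_{e\in\pi}y_e=W-L_i-L_j.
$$
Hence $\sigma-W=\sum_{e\in\pi}(d_e-y_e)\ge0$. Since $W\notin\Sigma$, this number is at least $\delta$. In particular, there are no arches if $\delta=\infty$. Furthermore,
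$$
E(\pi)=\sum_{e\in\pi}(d_e-y_e)\frac{d_e+y_e}{y_e}\ge2\delta.
$$

**Step 2:** *Proof of (3.6).* Let $P_k$ be the total weight of the arches through $k$. A path contains at most two links at $k$, and $d_e\le p_e+y_e$. It follows from (3.1) and (3.2) that
$$
D_k\le\sum_{e\ni k}\frac{\lambda_ep_e}{d_e}+\sum_{e\ni k}\frac{\lambda_ey_e}{d_e}\le3B+2P_k. \tag{3.8}
$$
Step 1 and (3.3) give $P_k\le B\sqrt{W/(2\delta)}$, which proves (3.6).

**Step 3:** *Proof of (3.7).* Call a link *steep* if $p_e<L$, that is, if its angle with the vertical is less than $\pi/6$. Two links at the same disk form an angle of at least $\pi/3$. So each disk has at most one steep link going up and at most one going down.

A directed link that is not steep contributes at least $L/2$ to the energy. By (3.3), the arches through $k$ containing such a link have total weight at most $B\sqrt{2W/L}$.

At most one arch through $k$ consists entirely of steep links. If its weight is $m>0$, then $m\le\mu_e$ and (3.2) give $p_e/y_e\le B/(2m)$ on each of its links. Consequently,
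$$
2\delta\le\sum_{e\in\pi}\Big(\frac{p_e}{y_e}\Big)^2y_e\le\frac{B^2W}{4m^2},\qquad\text{so that}\qquad m\le\frac B2\sqrt{\frac W{2\delta}}.
$$
Substituting both contributions to $P_k$ into (3.8) gives (3.7). $\square$

## 4 Prox-Regularity for Arbitrary Radii

We now turn the force estimate into a bound for $\eta$. The bound also covers the widths at which PLICQ, and hence assumption (H2.3) of [5], fails. Assertion (i) below is a version for strips of the description of balanced configurations in [3]; the quantitative assertion (ii) is the point of the theorem.

**Theorem 4.1.** *Under* (H1) *the following hold.*

**(i)** *PLICQ holds at every point of $C(W)$ if and only if $W\notin\Sigma$.*

**(ii)** *Whether or not $W\in\Sigma$, we have*
$$
\eta(W)\ge\frac{L_-}{\sqrt n\,\big(3+\sqrt{2W/\delta}\big)}. \tag{4.1}
$$
*In particular, $\eta(W)\ge\frac15L_-\sqrt{\delta/(Wn)}$ when $\delta<\infty$. If all radii equal $L$, then also*
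$$
\eta(W)\ge\frac{L}{\sqrt n\,\big(3+\sqrt{8W/L}+\sqrt{W/(2\delta)}\big)}. \tag{4.2}
$$

**Proof.** Let $W\notin\Sigma$. If $F=0$, then (3.6) gives $\lambda=0$, and hence $\omega=0$. Thus PLICQ holds. Estimates (4.1) and (4.2) now follow from Proposition 2.1(i),(ii), Theorem 3.2, and $B\le\sqrt n\|F\|$.

Let $W\in\Sigma$. Stack vertically a set of disks whose diameters sum to $W$, and place the others far away. Unit stresses on the links of the stack, with wall reactions $\pm1$, have zero resultant. So PLICQ fails.

To obtain (ii) in this case, take $W_j\downarrow W$ with $W_j\notin\Sigma$. Then $\delta(W_j)\to\delta(W)$, and the sets $C(W_j)$ decrease to $C(W)$. Let $v\in N_{C(W)}(x)$. After scaling $v$, we may assume that $\Pi(x+v;C(W))=\{x\}$.

Pick $x^j\in\Pi(x+v;C(W_j))$. We have $\|x+v-x^j\|\le\|v\|$, and all cluster points of $\{x^j\}$ lie in $C(W)$. Hence $x^j\to x$. For $z\in C(W)\subset C(W_j)$, write (2.1) at $x^j$ with the normal $x+v-x^j$ and the constant already obtained for $W_j$. Passing to the limit proves (4.1) and (4.2).

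The simplified bound follows from (2.2) and $3+\sqrt2<5$. $\square$

**Remark 4.2.** For disks of radius $L$ without walls, [10, Proposition 1] states that $\eta\le L\sqrt{12/(n(n^2-1))}$. This number is the best constant that the inverse triangle inequality yields at a straight file of disks. It cannot be an upper bound for the reach when $n\ge11$. Indeed, without walls there are no arches, and the argument above gives $\eta\ge L/(3\sqrt n)$. The inverse triangle inequality controls the sum of all the loads, whereas (2.4) needs only the largest one.

## 5 Sharpness via Buttressed Arches

To show that (4.1) has the right order, we form an arch from a subset attaining $\delta$. The remaining disks are arranged in two horizontal files that press on the arch from opposite sides.

Assume (H2) or (H2′), and let $S$ attain the minimum in (1.3).

- Under (H2) we have $|S|\ge5$. Set aside two disks of $S$, called the *feet*, and put $n':=n-2$.
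- Under (H2′) we have $|S|\ge3$. Use no feet, and put $n':=n$.

In both cases $n'\ge3n/5$, and $S$ contains $q+1\ge3$ disks other than the feet.

Choose a block $J$ of $q$ consecutive indices in $\{1,\dots,n'-1\}$. Number the disks other than the feet by $1,\dots,n'$ so that those from $S$ are the disks $j$ and $j+1$ with $j\in J$. Put
$$
d_j:=L_j+L_{j+1},\qquad\ell:=\sum_{j\in J}d_j.
$$
Then $\ell-\delta\ge W-6L_+$ under (H2), and $\ell-\delta=W-2L$ under (H2′). In both cases,
$$
\ell-\delta\ge W/4. \tag{5.1}
$$

Choose a *profile* $t_0,\dots,t_{n'}$ with $t_0=t_{n'}=0$ and $0<t_j\le1$ otherwise. By monotonicity, there is a unique $\tau>0$ such that
$$
\sum_{j\in J}\frac{d_j}{\sqrt{1+\tau^2t_j^2}}=\ell-\delta. \tag{5.2}
$$
Define a chain of disks by
$$
x_{j+1}-x_j=d_j\frac{b_j}{\|b_j\|},\qquad b_j:=\begin{cases}(\tau t_j,1),&j\in J,\\(\tau t_j,0),&j\notin J.\end{cases}
$$
If there are feet, attach one vertically below the first disk of the block and the other vertically above its last disk. By (5.2), the disks of $S$ can then be placed as an arch from the lower wall to the upper wall.

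Give the $j$th link of the chain the stress $\|b_j\|$. Give the links at the feet the stress $1$, and the two ends of the arch the wall reactions $\pm1$.

**Proposition 5.1.** *The configuration just constructed belongs to $C$, has no links other than those listed, and has linearly independent active gradients. The resultant vanishes at the feet, and*
$$
F_j=\big(\tau(t_{j-1}-t_j),0\big),\qquad j=1,\dots,n'. \tag{5.3}
$$
*In the construction with feet, all active constraints have positive multipliers.*

**Proof.** The heights of all centers in the chain lie between those of the two ends of the block. Without feet, these two heights are $L$ and $W-L$. With feet, they are at distance at least $3L_->L_+$ from the walls, so only the feet touch the walls.

The listed links form a tree. Along any path in this tree, the link vectors oriented along the path have pairwise nonnegative inner products. For nonadjacent disks $i$ and $j$, keeping only the first and last links of the path gives
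$$
\|x_i-x_j\|^2\ge(L_i+L_-)^2+(L_j+L_-)^2\ge\tfrac12(L_i+L_j+2L_-)^2\ge\tfrac98(L_i+L_j)^2.
$$
Hence $x\in C$, and there are no further links.

Suppose that a linear combination of the active gradients vanishes. No link of the chain is vertical, so the horizontal components at disks $1,2,\dots$ show in turn that the coefficients of these links vanish. The vertical components then eliminate the links at the feet and the wall constraints.

Formula (5.3) and the last assertion follow directly from the definition of the stress. $\square$

We can now prove the main result.

**Theorem 5.2.** *Under* (H2) *or* (H2′),
$$
\frac{L_-}{5}\sqrt{\frac{\delta}{Wn}}\le\eta(W)\le31L_+\sqrt{\frac{\delta}{Wn}}.
$$

**Proof.** The lower bound is contained in Theorem 4.1. We prove the upper bound in three steps.

**Step 1:** *Choosing the profile and the block.* Let
$$
t_j:=\min\{1,\ 4j/n',\ 4(n'-j)/n'\}.
$$
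The plateau $\{j\mid t_j=1\}$ consists of $n'-2\lceil n'/4\rceil+1\ge\max\{2,(n'-1)/2\}$ consecutive indices. Choose $J$ so that it either contains the plateau or is contained in it. Their intersection $J_0$ has at least $\max\{2,q/2\}$ elements.

Put $\ell_0:=\sum_{j\in J_0}d_j$. Any two link lengths differ by a factor of at most two, so $\ell_0\ge\ell/3$. By (2.2), we also have $\ell_0\ge2\delta$.

**Step 2:** *Estimating the resultant.* Set $\zeta:=1-(1+\tau^2)^{-1/2}$. Equation (5.2) gives $\zeta\le\delta/\ell_0\le1/2$. By convexity, $(1-\zeta)^{-2}-1\le6\zeta$ on $[0,1/2]$. Together with (5.1), this yields
$$
\tau^2\le6\delta/\ell_0\le72\delta/W. \tag{5.4}
$$
The numbers $|t_j-t_{j-1}|$ are at most $4/n'$ and sum to $2$. Therefore
$$
\max_i\|F_i\|\le\frac{4\tau}{n'},\qquad\|F\|^2\le\frac{8\tau^2}{n'}\le\frac{960\,\delta}{Wn}. \tag{5.5}
$$

**Step 3:** *Displacing one disk.* Take the disk between two consecutive links indexed by $J_0$. Let $h$ displace this disk by a unit vector orthogonal to $(\tau,1)$ and leave all other disks fixed. Then $h$ is orthogonal to the active gradients, and
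$$
\|h\|=1,\qquad Q(h)\ge1/L_+. \tag{5.6}
$$
Proposition 2.1(iii) gives $\eta\le L_+\|F\|$, and (5.5) completes the proof. $\square$

## 6 Identical Agents

In this section all radii equal $L$. For $W<2nL$, the excess is the sawtooth function
$$
\delta=2L\big(\lfloor W/(2L)\rfloor+1\big)-W.
$$
Below two diameters, an arch is a single link held by both walls. It can carry a large force but cannot buckle, and the dependence of $\eta$ on $n$ and $\delta$ changes accordingly.

**Theorem 6.1.** *For $n\ge2$ identical disks, the following hold.*

**(i)** *If $2L<W<4L$ and $\rho:=\sqrt{W\delta/2}$, then*
$$
\min\Big\{\rho,\frac L{6\sqrt n}\Big\}\le\eta\le\min\Big\{\rho,\frac{2L}{\sqrt{n-1}}\Big\}.
$$
*In particular, $\eta=\rho$ whenever $\rho\le L/(6\sqrt n)$.*

**(ii)** *If $4L\le W<2nL$, then $\frac15L\sqrt{\delta/(Wn)}\le\eta\le31L\sqrt{\delta/(Wn)}$.*

**(iii)** *If $W\ge2nL$, then $L/(3\sqrt n)\le\eta\le2L/\sqrt{n-1}$.*

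**Proof.** Assertion (ii) and the lower bound in (iii) follow from Theorems 5.2 and 4.1. Three estimates remain.

**Step 1:** *The bound $\eta\le2L/\sqrt{n-1}$.* Place all the disks in a straight touching file on the midline of the corridor. Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Give the $j$th link the stress $\min\{j/n_1,(n-j)/n_2\}$. Then
$$
\|F\|^2=1/n_1+1/n_2\le4/(n-1).
$$
Let $h$ displace disks $n_1$ and $n_1+1$ by $(0,1)$ and $(0,-1)$, respectively. Then $\|h\|^2=2$ and $Q(h)\ge2/L$, and Proposition 2.1(iii) applies.

**Step 2:** *The bound $\eta\le\rho$ in* (i). Here $\delta=4L-W$. In any admissible configuration, the abscissas of two disks differ by at least
$$
b:=\sqrt{4L^2-(W-2L)^2}=\sqrt2\,\rho.
$$
Take $x_1=(0,L)$ and $x_2=(b,W-L)$, with the other disks far away. The stress $2L$ on this link, with wall reactions $\pm(W-2L)$, has $F_1=(-b,0)$ and $F_2=(b,0)$. The configuration $z=x-F$ is admissible, and $\|F\|=2\rho$. Substituting $v=-F$ into (2.1) gives $\eta\le\rho$.

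**Step 3:** *The lower bound in* (i). Since $W\notin\Sigma$, it suffices to verify (2.1) for $v=-F$, where $F$ is the resultant of a stress.

A steep link has $y_e>\sqrt3L$, while the heights of any two centers differ by less than $2L$. Hence each disk belongs to at most one steep link. All other links satisfy $d_e\le2p_e$ and $y_e\le\sqrt3p_e$. By (3.2), at any disk they carry total stress at most $2B$ and total vertical force at most $\sqrt3B$.

Let $e$ be a steep link with lower end $i$ and upper end $j$, and put $\lambda_e':=(\lambda_e-4B)_+$. If $\lambda'_e>0$, then vertical balance at $i$ and $j$ gives
$$
\min\{\omega_i,-\omega_j\}\ge\frac{\lambda_ey_e}{d_e}-(1+\sqrt3)B\ge\frac{\lambda_e'y_e}{d_e}>0.
$$
Thus $e$ joins the two walls, and $p_e=b$.

We can therefore split the stress into two stresses. The first consists of the numbers $\lambda_e'$ with wall reactions $\pm\lambda_e'y_e/d_e$, and its resultant $F'$ is horizontal. The second is the remainder, whose loads are at most $6B$.

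Let $z\in C$ and $h=z-x$, and suppose first that $\|h\|<2\rho$. Then $|h_i^p-h_j^p|<2b$. For each link with $\lambda_e'>0$, the difference of abscissas thus keeps its sign and does not decrease in absolute value. Hence $\langle F',h\rangle\ge0$. Applying (2.4) to the remainder gives
$$
-\langle F,h\rangle\le\frac{6B}{2L}\|h\|^2\le\frac{6\sqrt n\,\|F\|}{2L}\|h\|^2.
$$
If instead $\|h\|\ge2\rho$, then $-\langle F,h\rangle\le\|F\|\,\|h\|^2/(2\rho)$ by the Cauchy–Schwarz inequality. This proves (i). $\square$

The refined estimate (4.2) identifies the leading constant for large crowds in wide corridors whose width is just below a multiple of the diameter.

**Theorem 6.2.** *For identical disks, suppose that $\delta/L\to0$, $W/L\to\infty$, and $nL/W\to\infty$. Then*
$$
\eta(W)=\big(1+o(1)\big)\,L\sqrt{\frac{2\delta}{Wn}}.
$$

**Proof.** The lower bound follows from (4.2), because
$$
3+\sqrt{8W/L}+\sqrt{W/(2\delta)}=\sqrt{W/(2\delta)}\,\Big(1+3\sqrt{2\delta/W}+4\sqrt{\delta/L}\Big).
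$$

For the upper bound, use the construction without feet. Here $q+1=(W+\delta)/(2L)$, so $q\to\infty$ and $q/n\to0$. Choose integers $M_1,M_2$ with $M_1+M_2=n-q+1$ and $|M_1-M_2|\le1$, and put
$$
J:=\{M_1,\dots,n-M_2\},\qquad t_j:=\min\{1,\ j/M_1,\ (n-j)/M_2\}.
$$
The arch is straight, and (5.2) and (5.3) give
$$
\tau^2=\Big(1+\frac\delta{W-2L}\Big)^2-1\sim\frac{2\delta}W,\qquad\|F\|^2=\tau^2\Big(\frac1{M_1}+\frac1{M_2}\Big)\sim\frac{4\tau^2}n.
$$
Let $h$ displace the $q-1$ interior disks of the arch by alternating unit vectors orthogonal to the arch. Then $\|h\|^2=q-1$ and $Q(h)\ge(4q-6)/(2L)$. Proposition 2.1(iii) yields $\eta\le(1+o(1))L\tau/\sqrt n$, as required. $\square$

## 7 Agents of Different Sizes

For identical agents in a corridor of fixed width, Theorem 6.1 shows that $\eta$ has order $n^{-1/2}$. Unequal radii produce many more subset sums, and Theorem 5.2 then gives quite different behavior.

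**Theorem 7.1.** *The following hold.*

**(i)** *Fix a noninteger width $W>8$, and let $k=\lfloor W\rfloor$. Let the diameters be independent and uniformly distributed on $[1,2]$. For every $\varepsilon>0$ there is $K$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$
K^{-1}n^{-(k+1)/2}\le\eta(W)\le Kn^{-(k+1)/2}.
$$

**(ii)** *For $n=3m$ with $m\ge6$, there are diameters in $[1,3/2]$ such that $\eta(W)\le3\cdot2^{-n/6}$ for every $W\in[m,2m]$.*

**(iii)** *For rational data given in binary and satisfying* (H2), *it is NP-complete to decide whether PLICQ fails at some point of $C$. It is NP-hard to approximate $\eta$ for such data within a factor of $2^n$.*

**Proof.** (i) Assumption (H2) holds for $n>W$. By Theorem 5.2, it suffices to show that $\delta$ has order $n^{-k}$ in probability.

Let $0<t<k+1-W$. Only subsets with at most $k$ elements can have their sum in $(W,W+t]$. Each nonempty subset sum has a density bounded by $1$. Hence
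$$
\mathbb P(\delta\le t)\le tn^k.
$$

Let $X$ count the $k$-element subsets with sum in $(W,W+t]$. The density of a sum of $k$ diameters is continuous and positive at $W\in(k,2k)$. Thus $\mathbb EX\ge ctn^k$ for small $t$, where $c>0$ depends only on $W$.

Disjoint subsets give independent events. There are at most $n^{2k-1}$ ordered pairs of distinct intersecting $k$-element subsets. For each such pair, both sums lie in the interval with probability at most $t^2$. To see this, condition on all the diameters except one from each of the two set differences. Chebyshev's inequality now gives
$$
\mathbb P(\delta>t)\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{ctn^k}+\frac1{c^2n}.
$$
Take $t$ to be a small multiple of $n^{-k}$ in the first probability estimate and a large multiple in the second.

(ii) Take $2m$ disks of diameter $1$ and $m$ disks of diameters $1+2^{-j}$, $j=1,\dots,m$. Every multiple of $2^{-m}$ in $[m,2m+1)$ belongs to $\Sigma$: obtain its fractional part from the latter disks, and complete the integer part with unit disks.

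For $W\in[m,2m]$ we thus have $\delta\le2^{-m}$, and (H2) holds. By Theorem 5.2,
$$
\eta\le31\cdot\frac34\cdot\frac{2^{-m/2}}{\sqrt3\,m}\le3\cdot2^{-n/6}.
$$

(iii) The SUBSET SUM problem asks whether some of the given positive integers $a_1,\dots,a_m$ add up to a given positive integer $b$. It is NP-complete [9], and we may assume that $m\ge8$ and $b<K:=1+\sum_ia_i$.

Take $n=2m$ disks, with diameters $K+a_1,\dots,K+a_m$ and $m$ diameters equal to $K$. Then $mK+b\in\Sigma$ exactly when the instance is solvable. Assumption (H2) holds for $W=mK+b-\varepsilon$ whenever $0\le\varepsilon<1$. Taking $\varepsilon=0$ and using Theorem 4.1(i) proves the first claim.

Next take $\varepsilon=2^{-4n-18}$. Then $\delta=\varepsilon$ for solvable instances, and $\delta>1$ otherwise. With $A:=L_-/\sqrt{Wn}$, Theorem 5.2 gives $\eta\le4^{-n}A/8$ in the first case and $\eta\ge A/5$ in the second. An approximation within a factor of $2^n$ distinguishes the two cases. $\square$

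## 8 Controlled Motion Models and Their Discrete Approximations

We return to (1.1) with $C$ from (1.2). Let $f$ be globally Lipschitz with constant $L_f$, let $u(\cdot)\in W^{1,2}$, and let $a(\cdot)\in L^2$.

By [6, Theorem 1], a sweeping process has a unique absolutely continuous solution if its sets are uniformly prox-regular and move absolutely continuously, and its perturbation is measurable in time, Lipschitz in the state, and of linear growth with an integrable coefficient. Theorem 4.1 therefore makes (1.1) well posed for every width $W>2L_+$.

The spontaneous velocity relative to the moving set is $v(t):=-f(x(t),a(t))-\dot u(t)$. We say that a trajectory has *spontaneous speeds at most $s$* if $\|v_i(t)\|\le s$ for all agents $i$ and a.e. $t$. For $u=0$ and constant $f$, we also consider Moreau's catching-up scheme with step $\theta>0$:
$$
x^{j+1}\in\Pi(x^j-\theta f;C). \tag{8.1}
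$$
The worst-case behavior of both (1.1) and (8.1) is governed by the quantity
$$
\Gamma:=sn\sqrt{W/\delta}.
$$

**Theorem 8.1.** *Assume* (H2), *and let $s>0$.*

**(i)** *Any two trajectories of* (1.1) *with the same controls and with spontaneous speeds at most $s$ satisfy*
$$
\|x(t)-\tilde x(t)\|\le e^{(L_f+5\Gamma/L_-)t}\,\|x(0)-\tilde x(0)\|.
$$
*If $W\notin\Sigma$, all loads along such trajectories are at most $5\Gamma$ for a.e. $t$.*

**(ii)** *Let $u=0$, and let $f$ be constant with $\|f_i\|\le s$ for all $i$. If $\theta<L_-/(5\Gamma)$, then* (8.1) *is single-valued on $C$ and fixes every equilibrium of* (1.1).

**(iii)** *There is a constant $f$ with $\|f_i\|\le s$ for all $i$ such that* (1.1) *with $u=0$ has an equilibrium $\bar x$ and the following hold:*

- *some load at $\bar x$ is at least $\Gamma/30$;*
- *for every $t>0$, the Lipschitz constant of the map $x(0)\mapsto x(t)$ is at least $e^{\Gamma t/(60L_+)}$;*
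- *$\bar x\notin\Pi(\bar x-\theta f;C)$ whenever $\theta>60L_+/\Gamma$.*

**Proof.** (i) Put $z=x-u$. Then $\dot z=v+F$ with $-F\in N_C(z)$. Applying (2.1) to the points $z(t\pm\varepsilon)$ and letting $\varepsilon\downarrow0$ shows that $\langle F,\dot z\rangle=0$ a.e. Hence $\|F\|\le\|v\|\le s\sqrt n$, and so $B\le sn$. The bound on the loads follows from (3.6) and (2.2).

Applying (2.1) to both trajectories gives
$$
\frac12\frac d{dt}\|x-\tilde x\|^2\le\Big(L_f+\frac{s\sqrt n}\eta\Big)\|x-\tilde x\|^2.
$$
Since $s\sqrt n/\eta\le5\Gamma/L_-$ by Theorem 5.2, Gronwall's inequality proves (i).

(ii) We have $\theta\|f\|<\eta$, so the projection is unique. At an equilibrium $x$ we have $-f\in N_C(x)$. For every $z\in C$, (2.1) then yields
$$
\|z-x+\theta f\|^2-\|\theta f\|^2\ge\big(1-\theta\|f\|/\eta\big)\|z-x\|^2\ge0.
$$

(iii) Take the configuration $\bar x$ with feet from the proof of Theorem 5.2, and multiply its stress by $c:=sn'/(4\tau)$. By (5.4) and $n'\ge3n/5$, we have $c\ge\Gamma/60$. By (5.5), the new resultant satisfies $\|F_i\|\le s$.

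Put $f:=F$. Then $\bar x$ is an equilibrium, and its stress is unique by linear independence. The disk displaced in (5.6) has load at least $2c\ge\Gamma/30$. For the scaled stress, the unit vector $h$ in (5.6) satisfies
$$
Q(h)\ge\frac{\Gamma}{60L_+}. \tag{8.2}
$$

Let $\mathcal M\subset C$ be the smooth manifold near $\bar x$ on which the active constraints remain active. All multipliers at $\bar x$ are positive. So at nearby points of $\mathcal M$, the component of $F$ normal to $\mathcal M$ is still a positive combination of the active gradients. It follows that the negative gradient flow of $z\mapsto\langle F,z\rangle$ on $\mathcal M$ solves (1.1) near $\bar x$.

By the equality case of (2.4),
$$
\langle F,z-\bar x\rangle=-\tfrac12Q(z-\bar x)\quad\text{on }\mathcal M.
$$
The linearization of the flow at $\bar x$ is therefore generated by the symmetric operator representing $Q$ on the tangent space. By (8.2), this operator has an eigenvalue of at least $\Gamma/(60L_+)$, which proves the second property.

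Finally, for $z\in\mathcal M$,
$$
\|z-\bar x+\theta F\|^2-\|\theta F\|^2=\|z-\bar x\|^2-\theta Q(z-\bar x).
$$
If $\theta>60L_+/\Gamma$, the right-hand side is negative at points $z\ne\bar x$ close to $\bar x$ on a curve in $\mathcal M$ tangent to $h$. This proves the third property. $\square$

## 9 Conclusions and Future Research

For agents whose radii differ by a factor of at most two, in a corridor at least four largest diameters wide that they can span, the prox-regularity constant has order $L_-\sqrt{\delta/(Wn)}$. Under the same assumptions, the excess $\delta$ determines the worst-case orders of the contact loads, the sensitivity exponent, and the largest time step that preserves all equilibria. For identical agents, the order of the constant is now known for every width greater than one diameter.

Several questions remain open. The lower bound (4.1) holds for all radii, but we have not determined the order of $\eta$ for widely different radii, or for unequal disks when $W<8L_+$. The leading constant is also unknown when the width stays bounded or $\delta/L$ does not tend to zero, apart from the exact case in Theorem 6.1(i). Finally, the extremal arches are unstable equilibria. It would be of interest to know whether optimal trajectories of the free-time problems in [5] can pass through them.
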